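\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\indep}{\perp\!\!\!\perp}
\allowdisplaybreaks

\title{Fair Selection of Instrumental Variables and the Minimax Price for Fairness in Structural Econometrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An institution that hands its data to an analyst can enforce fairness upstream, by transforming the instrumental variable so that every Tikhonov solution of the resulting functional equation is fair. We determine what the best such transformation costs. We consider nonparametric instrumental regression with $d$ periodic regressors and as many instruments, an exogenous sensitive attribute, and a structural function of Sobolev smoothness $\beta$. The first stage is known, has a density bounded above and below, and smooths by exactly $a>d/2$ derivatives. The squared risk for the fair projection of the structural function is minimized over all estimators and all fair randomized transformations of the exogenous variables. Under statistical parity, with the attribute withheld from the analyst, a finite attribute leaves the usual rate unchanged, while a continuous attribute of dimension $q$ gives the minimax rate $n^{-2\beta/(2\beta+2a+d+2q)}$. Under irrelevance in prediction, with a finite attribute, the rate $n^{-2\beta/(2\beta+2a+2d)}$ is always attainable. It cannot be improved in the worst case, even with two groups whose instruments are equally strong. In both rates a dimension is counted twice, a loss that is not incurred by projecting an unconstrained estimator. We extend both results to every level of approximate fairness, with no logarithmic gap.
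\end{abstract}

\section{Introduction}

Scores estimated from past decisions tend to reproduce the disparities contained in those decisions. One may correct the score once it is fitted, constrain the fitting procedure, or repair the data beforehand \cite{zemel,feldman,gordaliza}. The last remedy has a particular appeal, since the holder of the data applies it once and does not have to supervise the analyst. When the regressors are endogenous, the natural object to repair is the instrument, because the instrument determines the equation that the analyst solves.

\medskip
Consider a university that scores applicants using characteristics $Z$, such as the type of schooling, in the presence of a sensitive attribute $S$. Schooling is a choice, so an instrument $W$ is needed. With $X=(Z,S)$ and $V=(W,S)$, the learning model is
\begin{equation}\label{model}
Y=\varphi(X)+U,\qquad E[U\mid V]=0 .
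\end{equation}
Thus $K\varphi=r$, where $K\varphi=E[\varphi(X)\mid V]$ and $r=E[Y\mid V]$ \cite{newey,hall,darolles}. Centorrino, Florens and Loubes \cite{CFL} introduced two notions of fairness in this model. \emph{Statistical parity} requires $E[\varphi(X)\mid S]$ to be constant. \emph{Irrelevance in prediction} requires $\varphi$ not to depend on $s$. The orthogonal projections of $L^2(X)$ onto these two sets of fair scores are
\[
P_1\varphi=\varphi-E[\varphi\mid S]+E\varphi,\qquad P_2\varphi=E[\varphi\mid Z],
\]
and we take $F_i=\Id-P_i$ as fairness operators. The procedures of \cite{CFL} act on the solution of the equation. That paper ends by proposing, as a topic for further work, to put the constraint on the selection of the instruments. We formalize this proposal as follows.

\begin{definition}[Selection]
A selection is a random element $T$ of a standard Borel space, drawn from a Markov kernel $Q(\cdot\mid V)$ independently of $(Y,Z)$ given $V$. It yields the equation $K_T\varphi=E[Y\mid T]$, where $K_T\varphi=E[\varphi(X)\mid T]$.
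\end{definition}

\begin{definition}[Fair instrument]
The unfairness of a selection is the operator norm $u_i(T)=\|F_iK_T^*\|=\|K_TF_i\|\in[0,1]$. The selection is fair if $u_i(T)=0$, and $\rho$-fair if $u_i(T)\le\rho$.
\end{definition}

With a fair instrument, every Tikhonov solution is fair, whatever the outcome and the tuning parameter. A constant instrument is fair and useless. The question is how well $P_i\varphi$ can be learned from the \emph{best} $\rho$-fair instrument.

\medskip
We answer it for a known, mildly ill-posed first stage on the torus, under Assumptions [A1] and [A2] of Section~\ref{sec:inv}. Let $a$ be the degree of ill-posedness, $\beta$ the smoothness of $\varphi$, $d$ the dimension of $Z$ and $W$, and $q$ the dimension of $S$, with $q=0$ when $S$ is finite. The analyst receives $n$ copies of $(Y,Z,T)$. Under statistical parity the minimax squared risk has order
\begin{equation}\label{rate1}
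\min\Big\{n^{-\frac{2\beta}{2\beta+2a+d+2q}},\ (n\rho^2)^{-\frac{2\beta}{2\beta+2a+d+q}}\Big\}
\end{equation}
for every such first stage (Theorem~\ref{thm1}). Under irrelevance in prediction, with $S$ finite, it is at most of order
\begin{equation}\label{rate2}
\min\Big\{n^{-\frac{2\beta}{2\beta+2a+2d}},\ \big(n\rho^{\frac{2d}{2a+d}}\big)^{-\frac{2\beta}{2\beta+2a+d}}\Big\},
\end{equation}
and there is a first stage with two groups for which this is the exact order for all $n$ and $\rho$ (Theorem~\ref{thm2}). Full fairness therefore raises the degree of ill-posedness from $a$ to $a+q/2$ in the first case, and at worst to $a+d/2$ in the second. Up to logarithms, the second loss also occurs for almost every member of a family of additive first stages (Theorem~\ref{thm3}).

\medskip
Minimax rates without fairness are due to \cite{hall,chenreiss}. For exogenous regression, fair projections and their optimality are studied in \cite{legouic,chzhen,fukuchi}. Limits of fair representations at the population level are given in \cite{zhao,lechner}, and signals independent of a protected variable are described in \cite{calmon,strack}. A fair instrument for $F_2$ satisfies the equality of odds of \cite{hardt}, with $Z$ in the role of the label. It is a common Blackwell garbling of the group experiments, and a greatest such garbling need not exist \cite{rauh}; see \cite{wang} for another use of Blackwell's theory in fairness. To our knowledge, minimax rates optimized over fair instruments have not been obtained before.

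A doubling of the dimension is familiar in local differential privacy \cite{duchi}. From that literature we borrow one-bit mechanisms and the use of Assouad's lemma with an averaged information bound. Its lower bounds do not apply here, since fairness places no bound on the likelihood ratios of $Q$. Our other tools are a theorem of Ball and Prodromou \cite{ball} on sections of the cube, random rotations in the manner of Kashin \cite{kashin}, Wiener's positivity argument \cite{shapiro}, and the chaining argument of \cite{rudelson}.

\section{Examples in Econometrics}

In both examples $S$ is uniform on $\{0,1\}$, and $W$ is uniform on the torus $\IT^d=\IR^d/\mathbb Z^d$ and independent of $S$. Throughout the paper, $\varphi_s=\varphi(\cdot,s)$ and $K_sg(w)=E[g(Z)\mid W=w,S=s]$.

\subsection{A common first stage}\label{ex1}
Suppose that $K_0=K_1$ is one to one. The selection $T=W$ is fair in both senses. Its equation determines $P_2\varphi=(\varphi_0+\varphi_1)/2$, but not $P_1\varphi$. Now release the pair $T=(T_0,T_1)$, where $T_S=W$ and the other coordinate is an independent uniform decoy. This is a form of the functional representation lemma \cite{elgamal}. The pair is independent of $S$, and
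\[
K_T\varphi=\tfrac12K_0\varphi_0(T_0)+\tfrac12K_1\varphi_1(T_1).
\]
This equation determines $E\varphi$ and each $\varphi_s$ up to a constant, hence $P_1\varphi$. Randomization can thus restore identification.

\subsection{An additive first stage with a binary sensitive attribute}\label{ex2}
Let $Z=W+\xi_S$, where $\xi_0,\xi_1$ are independent of each other and of $V$, with Fourier coefficients of modulus comparable to $|k|^{-a}$. Subtract from $W$ an independent copy of the noise of the other group, and call the result $T$. Given $(Z,S)$, the difference $Z-T$ has the law of $\xi_0+\xi_1$, so $u_2(T)=0$. The degree of ill-posedness of this instrument is $2a$. We shall see that one can do better.

\section{Fair Instruments for Inverse Problems}\label{sec:inv}

Nothing is gained by letting the kernel depend on $Z$. Suppose that a kernel $Q(\cdot\mid Z,V)$ gives $E[U\mid T]=0$ for every bounded error with $E[U\mid V]=0$. For $U=Q(A\mid Z,V)-E[Q(A\mid Z,V)\mid V]$ we get $0=E[U\one_A(T)]=EU^2$. So the kernel is a selection.

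\begin{proposition}
For any $\alpha>0$, a selection is fair if and only if $(\alpha\Id+K_T^*K_T)^{-1}K_T^*\hat r$ lies in the null space of $F_i$ for every $\hat r\in L^2(T)$. In that case $P_i\varphi$ solves the equation associated with $T$. Moreover $u_1(T)=0$ if and only if $T\indep S$, and $u_2(T)=0$ if and only if $T\indep S\mid Z$.
\end{proposition}

\begin{proof}
The Tikhonov operator equals $K_T^*(\alpha\Id+K_TK_T^*)^{-1}$, so it has the same range as $K_T^*$. If $K_TF_i=0$, then $K_TP_i\varphi=K_T\varphi$. Finally,
\[
F_1K_T^*\psi=E[\psi(T)\mid S]-E\psi(T),\qquad F_2K_T^*\psi=E[\psi(T)\mid Z,S]-E[\psi(T)\mid Z].\qedhere
\]
\end{proof}

In particular $u_1(T)$ is the maximal correlation between $T$ and $S$.

\medskip
From now on $Z$ and $W$ take values in $\IT^d$. The set $\mathcal S$ of values of $S$ is either $\IT^q$ with $q\ge1$, or finite, in which case $q=0$. We write $e_k(w)=\exp(2\pi\mathrm i\,k\cdot w)$, $|k|$ for the maximum norm of a frequency, and $|x|_2$ for the Euclidean norm. The Fourier coefficients of a measure or function are $\mu[k]=\int e_{-k}\,d\mu$. The space $\mathcal T_J$ consists of the real trigonometric polynomials with frequencies $|k|\le J$. The Sobolev space on $\IT^d$, or on $\IT^d\times\mathcal S$, is $(H^t,\|\cdot\|_t)$; for finite $\mathcal S$ it is a product over the groups. The operator $\Lambda$ multiplies the $k$th Fourier coefficient in the first variable by $\max(1,|k|)$.

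We call the law of $(Z,W,S)$ the first stage. As in the theory of \cite{CFL}, it is known. We assume the following.
\begin{itemize}
\item {\bf [A1]} Given $S$, the instrument $W$ is uniform. The attribute is uniform if $q\ge1$, and charges every point if $q=0$. The density of $(Z,W)$ given $S=s$ satisfies $0<c_0\le p_s(z,w)\le C_0$.
\item {\bf [A2]} For some $a>d/2$ and every real $t$, the operator $\Lambda^aK$ is an isomorphism of $H^t$.
\end{itemize}
Uniformity of $V$ is the usual normalization by conditional quantile transforms. Under [A1], the Lebesgue $L^2$ norms are equivalent to those of $L^2(X)$ and $L^2(V)$. Condition [A2] says that $K$ smooths by exactly $a$ derivatives in $w$. For instance, both conditions hold if $Z=\Gamma_S(W+\xi)$, where $(\Gamma_s)$ is a smooth family of diffeomorphisms, and $\xi$ is independent of $V$ with a density bounded above and below whose Fourier coefficients have modulus comparable to $|k|^{-a}$. Thus $Z$ may depend on $S$.

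Fix $\beta>0$. Let $\mathcal M$ be the set of laws with the given first stage that satisfy \eqref{model}, $\|\varphi\|_\beta\le1$ and $EY^2\le1$. Define
\[
\mathsf R_i(n,\rho)=\inf_{T:\,u_i(T)\le\rho}\ \inf_{\hat\theta}\ \sup_{\mathcal M}\ E\|\hat\theta-P_i\varphi\|_{L^2(X)}^2 ,
\]
where $\hat\theta$ is computed from $n$ independent copies of $(Y,Z,T)$. Constants in $\lesssim$ and $\asymp$ depend only on the first stage and on $\beta$. Put
\[
\varepsilon_n(D,m,\tau)=\min\Big\{n^{-\frac{2\beta}{2\beta+2a+D+m}},\ (n\tau)^{-\frac{2\beta}{2\beta+2a+D}}\Big\},
\]
the second term being infinite if $\tau=0$. Whichever term is the smaller,
\begin{equation}\label{balance}
J^{-2\beta}\asymp\varepsilon_n(D,m,\tau)\quad\Longrightarrow\quad \frac{J^{2a+D}}{n(J^{-m}+\tau)}\asymp\varepsilon_n(D,m,\tau),
\end{equation}
and such a $J\ge1$ can always be chosen among the powers of two.

As a benchmark, suppose $V$ itself is released. Estimate the Fourier coefficients of $r$ up to degree $J$ by sample means, then apply $K^{-1}$ and $P_i$. By [A2] the risk is $O(J^{2a+d+q}/n+J^{-2\beta})$, which gives the usual rate $n^{-2\beta/(2\beta+2a+d+q)}$.

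\medskip
Our lower bounds use the following version of Assouad's lemma \cite{tsybakov}.

\begin{lemma}\label{assouad}
Assume [A1] and [A2], and let $P$ be $P_1$ or $P_2$. Let $J\ge1$ and let $h_1,\dots,h_N$ be functions of $V$ with $\sum_i|h_i|\lesssim J^a\sqrt N$. Suppose that for all $x\in\IR^N$ the function $h=\sum_ix_ih_i$ satisfies
\[
\|K^{-1}h\|_\beta\lesssim J^{a+\beta}|x|_2,\qquad \|PK^{-1}h\|\gtrsim J^a|x|_2 .
\]
If $T$ is a selection with $N^{-1}\sum_i\|E[h_i\mid T]\|^2\le\iota$, then every estimator based on $n$ copies of $(Y,Z,T)$ satisfies
\[
\sup_{\mathcal M}E\|\hat\theta-P\varphi\|^2\gtrsim\min\Big\{J^{-2\beta},\frac{NJ^{2a}}{n\iota}\Big\}.
\]
\end{lemma}

\begin{proof}
For $\omega\in\{\pm1\}^N$ put $r_\omega=\delta\sum_i\omega_ih_i$ and $\varphi_\omega=K^{-1}r_\omega$, where
\[
\delta^2=c\min\{J^{-2a-2\beta}/N,\ 1/(n\iota)\}.
\]
For small $c$ we have $\|\varphi_\omega\|_\beta\le1$ and $|r_\omega|\le c_0/2$. Let $Y\in\{\pm1\}$, and give $(Y,Z)$ the conditional density $\frac12(p_s(z,w)+y\,r_\omega(w,s))$ given $V=(w,s)$. The first stage is unchanged and $E[Y\mid V]=r_\omega$. So this law belongs to $\mathcal M$, with structural function $\varphi_\omega$.

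The law of $T$ does not depend on $\omega$. Given $T$, the density of $(Y,Z)$ is
\[
\tfrac12\big(E[p_S(z,W)\mid T]+y\,E[r_\omega\mid T]\big)\ge c_0/4 .
\]
Flipping $\omega_i$ changes it by $\pm\delta E[h_i\mid T]$. The chi-square divergence for one observation is therefore at most $8\delta^2\|E[h_i\mid T]\|^2/c_0$. Averaged over $i$ and $\omega$, the Kullback divergence between the two laws of the sample is at most $8n\delta^2\iota/c_0\le1/2$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/2$. Hence every estimator of $\omega$ makes at least $N/4$ errors on average.

Let $\hat\omega$ minimize $\|\hat\theta-P\varphi_{\hat\omega}\|$. Then
\[
\|\hat\theta-P\varphi_\omega\|^2\ge\tfrac14\|P\varphi_{\hat\omega}-P\varphi_\omega\|^2\gtrsim\delta^2J^{2a}\,\#\{i:\hat\omega_i\ne\omega_i\},
\]
and the result follows.
\end{proof}

\section{Instruments under statistical parity}

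\begin{theorem}[Price for statistical parity]\label{thm1}
Under [A1] and [A2], for all $n\ge1$ and $\rho\in[0,1]$,
\[
\mathsf R_1(n,\rho)\asymp\varepsilon_n(d+q,q,\rho^2),
\]
which is the rate \eqref{rate1}. The upper bound is attained by an estimator that uses only $(Y,T)$ and satisfies statistical parity exactly.
\end{theorem}

For a finite attribute a fair instrument costs only a constant factor. For a continuous one, resolving $\varphi$ at scale $1/J$ amounts to treating $J^q$ groups, and the effective sample size becomes $n(J^{-q}+\rho^2)$. It matters that $S$ is withheld, since an analyst who knew $S$ could discard the decoys. The next three subsections prove the theorem.

\subsection{Full fairness}
Let $r^\circ=r-E[r\mid S]=\sum_{k\ne0}r_k(s)e_k(w)$. The operator $K$ fixes functions of $S$, and $E[r\mid S]=E[\varphi\mid S]$. Hence $P_1\varphi=K^{-1}r^\circ+EY$. Given an estimator $\hat r$ with $\int\hat r(w,s)\,dw=0$, put $\hat\theta=K^{-1}\hat r+\bar Y$, where $\bar Y$ is the sample mean. This score satisfies statistical parity, and [A2] gives
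\begin{equation}\label{reduce}
E\|\hat\theta-P_1\varphi\|^2\lesssim E\|\Lambda^a(\hat r-r^\circ)\|^2+n^{-1},\qquad \|\Lambda^ar\|_\beta\lesssim1 .
\end{equation}

If $q\ge1$, divide $\IT^q$ into $M=(4J)^q$ equal cubes $C_m$. Let $A$ be the operator that averages over each cube, and $\Pi$ the Fourier projection onto frequencies $|l|\le J$ in $s$. These frequencies are distinct modulo $4J$. So, with $\operatorname{sinc}x=\sin x/x$, every $g=\Pi g$ satisfies
\[
\|Ag\|^2=\sum_l|g[l]|^2\prod_{i\le q}\operatorname{sinc}^2\Big(\frac{\pi l_i}{4J}\Big)\gtrsim\|g\|^2 .
\]
There is therefore a real operator $B$ with $\|B\|\lesssim1$ and $BA\Pi=\Pi$. If $q=0$, take the points of $\mathcal S$ as cells and $A=B=\Pi=\Id$.

Release $T=(T_m)_m$, where $T_m=W$ for the cell containing $S$ and the other coordinates are independent and uniform. Given $S$, the vector $T$ is uniform, so $u_1(T)=0$. For $k\neq0$,
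\[
E[Ye_{-k}(T_m)]=E[\one_{C_m}(S)\,r_k(S)].
\]
Let $\tilde r_k$ be the step function whose value on $C_m$ is the sample mean of $Ye_{-k}(T_m)/\IP(S\in C_m)$. It is unbiased for $Ar_k$, and
\[
E\|\tilde r_k-Ar_k\|_{L^2(S)}^2\le\frac1n\sum_m\frac1{\IP(S\in C_m)}\lesssim\frac{J^{2q}}n .
\]
Take $\hat r=\sum_{0<|k|\le J}(B\tilde r_k)e_k$. We have
\[
B\tilde r_k-r_k=B(\tilde r_k-Ar_k)+(BA-\Id)(r_k-\Pi r_k).
\]
So the bias is controlled by the coefficients of $\Lambda^ar$ with $|k|>J$ or $|l|>J$, and \eqref{reduce} yields
\begin{equation}\label{up1}
\mathsf R_1(n,0)\lesssim J^{2a+d+2q}/n+J^{-2\beta}.
\end{equation}

\subsection{Approximate fairness}
If $q=0$, then \eqref{up1} already gives the upper bound for every $\rho$. Let $q\ge1$ and $\rho>0$. Release $T=V$ with probability $\rho^2$, and a blank symbol otherwise. Every centered $g(S)$ satisfies $\|K_Tg\|=\rho\|g\|$, so $u_1(T)=\rho$. The variable
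\[
\rho^{-2}Ye_{-k}(W)e_{-l}(S)\one\{T\text{ is not blank}\}
\]
is unbiased for the coefficient $(k,l)$ of $r$, with second moment at most $\rho^{-2}$. Using its sample means for $0<|k|\le J$ and $|l|\le J$ in \eqref{reduce}, we get
\[
\mathsf R_1(n,\rho)\lesssim J^{2a+d+q}/(n\rho^2)+J^{-2\beta}.
\]
The smaller of this bound and \eqref{up1}, with $J$ as in \eqref{balance}, is the upper bound of the theorem.

\subsection{Price for fairness}
If $q\ge1$, divide $\IT^q$ into $M=J^q$ equal cubes $C_m$. Fix $b\in C_c^\infty((0,1)^q)$ with $\int b^2=1$, and let $b_m(s)=\sqrt M\,b(Js-m)$ be its copy on $C_m$. If $q=0$, take $M=1$, the single cell $\mathcal S$, and $b_m=1$. The $N=J^{d+q}$ functions
\[
h_{k,m}(w,s)=\sqrt2\cos(2\pi k\cdot w)\,b_m(s),\qquad k\in\{J+1,\dots,2J\}^d,
\]
are orthonormal, and $\sum|h_{k,m}|\lesssim J^d\sqrt M\le J^a\sqrt N$. On their span $\|h\|_t\lesssim J^t\|h\|$ for each $t\ge0$. This follows for integer $t$ from the disjointness of the supports of the $b_m$, and for other $t$ by interpolation. The operator $\Lambda^a$ multiplies $h_{k,m}$ by a number in $[J^a,(2J)^a]$. Also $E[K^{-1}h\mid S]=E[h\mid S]=0$, so $P_1K^{-1}h=K^{-1}h$. By [A2], the conditions of Lemma~\ref{assouad} on the functions hold.

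Let $u_1(T)\le\rho$. Since $|h_{k,m}|\lesssim\sqrt M\,\one_{C_m}$ and $\one_{C_m}=M^{-1}+F_1\one_{C_m}$,
\[
\|E[h_{k,m}\mid T]\|^2\lesssim M\|K_T\one_{C_m}\|^2\le M(M^{-2}+\rho^2M^{-1})=J^{-q}+\rho^2 .
\]
Lemma~\ref{assouad} and \eqref{balance} complete the proof of Theorem~\ref{thm1}.\qed

\section{Instruments under irrelevance in prediction}

The selection must now have the same law given $Z$ in every group, although it is built without looking at $Z$.

\begin{theorem}[Price for irrelevance]\label{thm2}
Let $\mathcal S$ be finite.
\begin{enumerate}
\item[(i)] Under [A1] and [A2], for all $n\ge1$ and $\rho\in[0,1]$,
\[
\mathsf R_2(n,\rho)\lesssim\varepsilon_n\big(d,d,\rho^{2d/(2a+d)}\big),
\]
which is the rate \eqref{rate2}. The estimator uses only $(Y,T)$ and returns a function of $z$ alone.
\item[(ii)] For every $d\ge1$ and $a>d/2$, there is a first stage satisfying [A1] and [A2] for which the reverse inequality holds for all $\beta>0$, $n\ge1$ and $\rho\in[0,1]$. It has $S$ uniform on $\{0,1\}$, $Z\indep S$ and $K_0^*K_0=K_1^*K_1$. The lower bound remains true if the analyst also observes $S$.
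\end{enumerate}
\end{theorem}

In (ii) we have $\|K_0g\|=\|K_1g\|$ for every $g$. The loss is therefore not caused by lowering one group to the level of a weaker one. By Section~\ref{ex1}, a loss cannot occur for every first stage. The next three subsections prove the theorem.

\subsection{Full fairness}\label{sec:full2}
Let $K_s'\psi(z)=\int p_s(z,w)\psi(w)\,dw$. By [A2] and duality, $K_s':H^t\to H^{t+a}$ is an isomorphism for every $t$. The density $f_s=K_s'1$ of $Z$ given $S=s$ is thus smooth, and it is bounded below. It follows that $P_2$ is bounded on $H^t$ for $t\ge0$. Define $G_sg=(K_s')^{-1}(f_sg)$. For smooth $g$,
\begin{equation}\label{lift}
E[G_Sg(W)\mid Z,S]=g(Z),\qquad \|G_sg\|_t\lesssim\|g\|_{t+a}\quad(t\ge0).
\end{equation}
We give $\mathcal T_J$ the inner product of $L^2(Z)$ and let $\Pi_J$ be the orthogonal projection onto it. Then $\|g-\Pi_Jg\|\lesssim J^{-t}\|g\|_t$ for $t\ge0$.

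We need random test functions $g$ that cover all directions of $\mathcal T_J$ while every $G_sg$ stays bounded. The tool is the following theorem of Ball and Prodromou \cite{ball}: \emph{for every linear subspace $H$ of $\IR^m$ there is a probability measure $\nu$ on $H\cap[-1,1]^m$ such that $\int\langle x,y\rangle^2\nu(dx)\ge|y|_2^2$ for all $y\in H$.} We also use a sampling inequality. If $\psi\in\mathcal T_L$ and $\mathbb G_L$ is the grid of mesh $1/(8dL)$, then Bernstein's inequality and discrete orthogonality give
\begin{equation}\label{grid}
\|\psi\|_\infty\le2\max_{\mathbb G_L}|\psi|,\qquad \sum_{x\in\mathbb G_L}\psi(x)^2=(8dL)^d\int\psi^2 .
\end{equation}

\begin{lemma}\label{design}
There is a symmetric probability measure $\nu$ on $\mathcal T_J$ such that $\max_s\|G_sg\|_\infty\le1$ for $\nu$-almost every $g$, and all eigenvalues of $\Sigma=\int g\otimes g\,\nu(dg)$ are $\gtrsim J^{-2a-d}$.
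\end{lemma}

\begin{proof}
Let $\Delta_0$ be the Fourier projection onto $|k|\le J$, and $\Delta_j$ the one onto $2^{j-1}J<|k|\le2^jJ$ for $j\ge1$. Consider the linear forms
\[
\ell_{s,j,x}(g)=2^{j+2}(\Delta_jG_sg)(x),\qquad s\in\mathcal S,\ j\ge0,\ x\in\mathbb G_{2^jJ}.
\]
They separate the points of $\mathcal T_J$. If all of them have modulus at most one at $g$, then $\|G_sg\|_\infty\le\sum_j2^{-j-1}=1$ by \eqref{grid}. With $t=1+d/2$, \eqref{grid} and \eqref{lift} give
\[
\sum_{s,j,x}\ell_{s,j,x}(g)^2\lesssim J^d\sum_{s,j}2^{2jt}\|\Delta_jG_sg\|^2\lesssim J^d\sum_s\big(\|G_sg\|^2+J^{-2t}\|G_sg\|_t^2\big)\lesssim J^{2a+d}\|g\|^2 .
\]
Enumerate the forms and let $\ell:\mathcal T_J\to\IR^m$ collect the first $m$. For large $m$ this map is injective. Apply the theorem of Ball and Prodromou to $H=\ell(\mathcal T_J)$, and pull the measure back to a measure $\nu_m$ on $\mathcal T_J$. Every $h\in\mathcal T_J$ equals $\ell^*y$ for some $y\in H$, so
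\[
\int\langle g,h\rangle^2\nu_m(dg)=\int\langle\ell g,y\rangle^2\nu_m(dg)\ge|y|_2^2\ge\frac{\|h\|^2}{\|\ell\|^2}\gtrsim J^{-2a-d}\|h\|^2 .
\]
The $\nu_m$ are carried by a decreasing sequence of compact sets. A weak limit point satisfies the same inequality and all the constraints. Symmetrizing it preserves both properties.
\end{proof}

Given $V=(w,s)$, draw a polynomial $T\in\mathcal T_J$ from
\[
Q(dg\mid w,s)=\big(1+G_sg(w)\big)\,\nu(dg).
\]
This is a probability measure by Lemma~\ref{design}. By \eqref{lift}, the law of $T$ given $(Z,S)$ is $(1+g(Z))\nu(dg)$. Hence $u_2(T)=0$.

Write $\theta=P_2\varphi$. By \eqref{model} and \eqref{lift}, $E[Y\,G_Sg(W)]=E[\varphi(X)g(Z)]=\langle\theta,g\rangle$. The symmetry of $\nu$ then gives
\[
E[YT]=\Sigma\,\Pi_J\theta,\qquad E\|Y\Sigma^{-1}T\|^2=EY^2\cdot\operatorname{tr}\Sigma^{-1}\lesssim J^{2a+2d}.
\]
So the sample mean $\tilde\theta_J$ of $Y\Sigma^{-1}T$ satisfies
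\begin{equation}\label{up2}
E\|\tilde\theta_J-\Pi_J\theta\|^2\lesssim J^{2a+2d}/n,\qquad \|\theta-\Pi_J\theta\|^2\lesssim J^{-2\beta}.
\end{equation}
This proves (i) for $\rho=0$.

\subsection{Approximate fairness}
Releasing $V$ with probability $\rho^2$ is no longer the best one can do in general. Since $K$ damps high frequencies, it is cheaper to disclose only those. We do so by adding a noise whose law is itself random.

\begin{lemma}\label{noise}
For every integer $L\ge1$ there is a random probability measure $\gamma$ on $\IT^d$ such that $\tau_k=E|\gamma[k]|^2$ satisfies
\[
\tau_k=0\ \ (0<|k|\le L),\qquad \tau_k\le L^{-d}\ \ (k\ne0),\qquad \tau_k\gtrsim L^{-d}\ \ (|k|>2L).
\]
\end{lemma}

\begin{proof}
Fix a smooth even $\zeta:\IR^d\to[0,1]$, equal to one on $[-1,1]^d$ and to zero outside $[-2,2]^d$. Let $\Phi=\sum_k\zeta(k/L)e_k$. Divide $\IT^d$ into $L^d$ equal cubes and draw independently a uniform point $x_c$ in each cube $c$. By Poisson summation and the rapid decay of the Fourier transform of $\zeta$, there is $\eta\in(0,1]$, independent of $L$ and of the points, with $\eta L^{-d}\sum_c|\Phi(w-x_c)|\le1$ for all $w$. Therefore
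\[
\gamma=dw+\eta L^{-d}\sum_c\big(\delta_{x_c}-\Phi(w-x_c)\,dw\big)
\]
is a probability measure. For $k\ne0$ we have $\gamma[k]=\eta(1-\zeta(k/L))L^{-d}\sum_ce_{-k}(x_c)$. This variable is centered, so
\[
\tau_k=\eta^2\big(1-\zeta(k/L)\big)^2L^{-d}\Big(1-\prod_{i\le d}\operatorname{sinc}^2(\pi k_i/L)\Big).
\]
The three bounds follow.
\end{proof}

Draw $\gamma$ independently of the data, and then $\xi\sim\gamma$. Let $T'=(\gamma,(T_s)_{s\in\mathcal S})$, where $T_S=W+\xi$ and the other coordinates are independent and uniform. The vector $(T_s)_s$ is uniform and independent of $(\gamma,\xi,S)$. With $\pi_s=\IP(S=s)$, it follows that every $g\in L^2(X)$ satisfies
\[
K_{T'}g=\sum_s\pi_s\,(\gamma*K_sg_s)(T_s).
\]
If $Eg=0$, the constant terms cancel, and by independence
\[
\|K_{T'}g\|^2=\sum_s\pi_s^2\sum_{k\ne0}\tau_k\,|(K_sg_s)[k]|^2\lesssim L^{-2a-d}\|\Lambda^aKg\|^2\lesssim L^{-2a-d}\|g\|^2 .
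\]
Functions in the range of $F_2$ are centered. Hence $u_2(T')\le C_1L^{-a-d/2}$ for some $C_1\ge1$. For $\rho>0$ take $L=\lceil(C_1/\rho)^{2/(2a+d)}\rceil$. Then $T'$ is $\rho$-fair and $L^{-d}\asymp\rho^{2d/(2a+d)}$.

By \eqref{balance}, it suffices to obtain the risk bound $J^{2a+d}\min(J,L)^d/n+J^{-2\beta}$ for every $J$. If $J\le2L$, this is \eqref{up2}. Suppose $J>2L$, and split $r=r^{\rm lo}+r^{\rm hi}$ into the frequencies $|k|\le2L$ and $|k|>2L$. For $k\neq0$ we have $E[Ye_{-k}(T_s)\mid\gamma]=\pi_s\,r_s[k]\,\gamma[k]$, where $r_s=r(\cdot,s)$. So for $|k|>2L$ the variable
\[
Ye_{-k}(T_s)\,\overline{\gamma[k]}\big/(\pi_s\tau_k)
\]
is unbiased for $r_s[k]$, with second moment $O(L^d)$. Its sample means for $2L<|k|\le J$ define an estimator with
\begin{equation}\label{hi}
E\|\Lambda^a(\hat r^{\rm hi}-r^{\rm hi})\|^2\lesssim L^dJ^{2a+d}/n+J^{-2\beta}.
\end{equation}

For each individual, toss an unbiased coin and disclose the result. On heads use $T'$. On tails use the fair selection of Section~\ref{sec:full2} with degree $I=\lceil\sqrt{JL}\rceil$. This mixture is $\rho$-fair. Multiplying each summand by twice the indicator of its branch preserves \eqref{up2} and \eqref{hi}. Set
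\[
\hat\theta=\tilde\theta_I+(\Id-\Pi_I)P_2K^{-1}\hat r^{\rm hi}.
\]
Since $\theta=P_2K^{-1}r$,
\[
\hat\theta-\theta=(\tilde\theta_I-\Pi_I\theta)+(\Id-\Pi_I)P_2K^{-1}(\hat r^{\rm hi}-r^{\rm hi})-(\Id-\Pi_I)P_2K^{-1}r^{\rm lo}.
\]
The first term has mean square $\lesssim(JL)^{a+d}/n\le L^dJ^{2a+d}/n$. The second is bounded by \eqref{hi}. The norm of the third is
\[
\lesssim I^{-2\beta}\|\Lambda^ar^{\rm lo}\|_{2\beta}\lesssim(JL)^{-\beta}L^\beta=J^{-\beta}.
\]
This proves (i).

\subsection{Price for fairness}\label{sec:low2}
The argument has three steps. At each scale, the wavelet coefficients of a measure are sparse up to a small error. Fairness forces the coefficients of two such measures to be rotations of each other, and we choose rotations that destroy sparsity. Finally, positivity carries the resulting bound from low to high frequencies.

We use the periodized Meyer wavelets \cite{meyer}. Together with the constant function they form a real orthonormal basis $\psi_{j,i}$ of $L^2(\IT^d)$, where $j\ge0$ and $1\le i\le N_j=(2^d-1)2^{jd}$. The frequencies of $\psi_{j,i}$ satisfy $2^j/3\le|k|\le2^{j+1}$. Each dyadic cube of side $2^{-j}$ carries $2^d-1$ wavelets. If $I_{j,i}$ is the cube of $\psi_{j,i}$, then for every $m$
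\begin{equation}\label{decay}
|\psi_{j,i}(w)|+2^{-j}|\nabla\psi_{j,i}(w)|\le C_m2^{jd/2}\big(1+2^j\operatorname{dist}(w,I_{j,i})\big)^{-m}.
\end{equation}
In particular $\sum_i|\psi_{j,i}|\lesssim\sqrt{N_j}$. For a measure $\mu$, put
\[
\mu_j=\Big(\int\psi_{j,i}\,d\mu\Big)_i\in\IR^{N_j},\qquad \mathcal E_L(\mu)=\sum_{|k|\le L}|\mu[k]|^2 .
\]
A vector of $\IR^N$ is called $\sigma$-sparse if it has at most $\sigma N$ nonzero entries.

\begin{lemma}\label{sparse}
Let $\mu$ be a positive measure on $\IT^d$ with mass at most one.
\begin{enumerate}
\item[(a)] For every $\sigma\in(0,1)$ we can write $\mu_j=\mu_j'+\mu_j''$, where each $\mu_j'$ is $\sigma$-sparse and $\sum_j|\mu_j''|_2^2\lesssim\sigma^{-2}$.
\item[(b)] For integers $1\le L\le J$ we have $\mathcal E_J(\mu)\lesssim(J/L)^d\,\mathcal E_L(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathsf S\mu=(\sum_{j,i}\mu_{j,i}^22^{jd}\one_{I_{j,i}})^{1/2}$ be the wavelet square function. It is the norm of the $\ell^2$-valued operator with kernel $(2^{jd/2}\one_{I_{j,i}}(x)\psi_{j,i}(y))_{j,i}$. This operator is bounded on $L^2$. By \eqref{decay}, the gradient in $y$ of its kernel has norm $O(\operatorname{dist}(x,y)^{-d-1})$. The Calder\'on--Zygmund theorem \cite[Chapter~I]{stein} shows that it is of weak type $(1,1)$, and the bound passes to measures by mollification. Thus $\Omega=\{\mathsf S\mu>\lambda\}$ has volume at most $C/\lambda$.

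Take $\lambda=2C/\sigma$. Let $\mu_j'$ keep the entries for which more than half of $I_{j,i}$ lies in $\Omega$. These form a fraction at most $2|\Omega|\le\sigma$ of each level. The remaining entries satisfy
\[
\sum_j|\mu_j''|_2^2\le2\int_{\Omega^c}(\mathsf S\mu)^2\le2\lambda^2 .
\]

(b) This is Wiener's argument. Let $b_k=\prod_i(1-|k_i|/L)_+$. The Fej\'er kernel $\Psi=\sum_kb_ke_k$ is nonnegative, so for every $k_0$
\[
\sum_kb_k|\mu[k_0+k]|^2=\iint e_{-k_0}(x-y)\Psi(x-y)\,\mu(dx)\mu(dy)\le\sum_kb_k|\mu[k]|^2\le\mathcal E_L(\mu).
\]
We have $b_k\ge2^{-d}$ on the box $|k|\le L/2$, and $O((J/L)^d)$ translates of this box cover $|k|\le J$.
\end{proof}

The next lemma is a standard form of Kashin's phenomenon. We include its proof because we also need a bound on the entries.

\begin{lemma}\label{rot}
There is $\sigma\in(0,1)$ such that, for every $N\ge1$, there are orthogonal $N\times N$ matrices $O_0,O_1$ with entries bounded by $4\sqrt{\log(2N)/N}$ and
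\[
|O_0^\top x-O_1^\top y|_2^2\ge\tfrac12\big(|x|_2^2+|y|_2^2\big)\quad\text{for all $\sigma$-sparse }x,y .
\]
\end{lemma}

\begin{proof}
Take $O_0,O_1$ independent and Haar distributed. For a Haar matrix $O$ and unit vectors $x,y$, the bound on spherical caps gives $\IP(|\langle Ox,y\rangle|>t)\le2e^{-Nt^2/2}$. So the bound on the entries fails with probability at most $4N^2(2N)^{-8}<1/2$.

Let $m=\lfloor\sigma N\rfloor$. If $m=0$ there is nothing more to prove. Otherwise $N\ge1/\sigma$, and it suffices that every $m\times m$ submatrix of the Haar matrix $O_1O_0^\top$ have norm at most $1/2$. Such a norm is at most twice the maximum of the bilinear form over two $1/4$-nets of the unit sphere, each of size at most $9^m$. The probability of failure is therefore at most
\[
2\binom Nm^2 81^me^{-N/32}\le2(9e/\sigma)^{2\sigma N}e^{-N/32}\le2e^{-N/64}<1/2
\]
when $\sigma$ is a small enough absolute constant.
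\end{proof}

\noindent\emph{The first stage.} Let $O_{0,j},O_{1,j}$ be given by Lemma~\ref{rot} in dimension $N_j$. Let $S$ be uniform on $\{0,1\}$ and
\[
p_s(z,w)=1+\kappa\sum_{j\ge0}2^{-ja}\sum_{i,i'}(O_{s,j})_{i'i}\,\psi_{j,i'}(w)\psi_{j,i}(z).
\]
The inner sum is $O(\sqrt{(j+1)N_j})$ uniformly. As $a>d/2$, a small $\kappa>0$ gives $1/2\le p_s\le3/2$. Both marginals of $p_s$ are uniform, so [A1] holds and $Z\indep S$. The operator $K_s$ fixes constants and acts on level $j$ by the matrix $\kappa2^{-ja}O_{s,j}$. Since $\|g\|_t^2\asymp|g[0]|^2+\sum_j4^{jt}|g_j|_2^2$, condition [A2] holds. Also $K_0^*K_0=K_1^*K_1$.

\medskip
\noindent\emph{The information in a $\rho$-fair instrument.} Let $u_2(T)\le\rho$, and define the random measures
\[
\mu^s(dw)=\IP(W\in dw,\,S=s\mid T).
\]
The function $(2s-1)\psi_{j,i}(z)$ has norm one and lies in the range of $F_2$. Its image under $K_T$ is the $i$th entry of $\kappa2^{-ja}D_j$, where
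\[
D_j=O_{1,j}^\top\mu_j^1-O_{0,j}^\top\mu_j^0 .
\]
Summing over $i$ gives $E|D_j|_2^2\lesssim\rho^22^{j(2a+d)}$. Decompose both measures by Lemma~\ref{sparse}(a) and apply Lemma~\ref{rot} to the sparse parts. This gives
\[
|\mu_j^0|_2^2+|\mu_j^1|_2^2\lesssim|D_j|_2^2+|(\mu_j^0)''|_2^2+|(\mu_j^1)''|_2^2 .
\]
The space $\mathcal T_L$ lies in the span of the constant and of the levels with $2^j\le3L$. Summing over these levels, we obtain
\begin{equation}\label{energy}
E\,\mathcal E_L(\mu^s)\lesssim1+\rho^2L^{2a+d}.
\end{equation}
Let $J=2^j$ and $\tau=\rho^{2d/(2a+d)}$. Take $L=\min(J,\lfloor\rho^{-2/(2a+d)}\rfloor)$, with $L=J$ if $\rho=0$. The right side of \eqref{energy} is then bounded, and Lemma~\ref{sparse}(b) yields
\begin{equation}\label{energy2}
E\,\mathcal E_{2J}(\mu^0)\lesssim(J/L)^d\lesssim J^d(J^{-d}+\tau).
\end{equation}

\medskip
\noindent\emph{The lower bound.} The functions $h_i(w,s)=\one\{s=0\}\psi_{j,i}(w)$ satisfy the conditions of Lemma~\ref{assouad} for $P_2$, with $N=N_j$. Indeed $K_0^{-1}$ multiplies Sobolev norms on level $j$ by a factor of order $J^a$, and $P_2(\one\{s=0\}g(z))=g/2$. We apply the lemma to the selection $(T,S)$, so that the analyst observes $S$.

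Let $m_0=\IP(S=0\mid T)$. The function $2s-1$ lies in the range of $F_2$, so $E(1-2m_0)^2\le\rho^2$ and $\IP(m_0<1/4)\le4\rho^2$. We always have $|\mu^0_j|_2^2\le\mathcal E_{2J}(\mu^0)\lesssim J^dm_0^2$. Separating the cases $m_0\ge1/4$ and $m_0<1/4$, with the convention $0/0=0$, we get
\begin{equation}\label{info}
\frac1N\sum_i\|E[h_i\mid T,S]\|^2=\frac1NE\bigg[\frac{|\mu^0_j|_2^2}{m_0}\bigg]\lesssim J^{-d}\,E\,\mathcal E_{2J}(\mu^0)+\rho^2 .
\end{equation}
By \eqref{energy2} and $\rho^2\le\tau$, this is $O(J^{-d}+\tau)$. Lemma~\ref{assouad} and \eqref{balance} complete the proof of Theorem~\ref{thm2}.\qed

\begin{remark}
Let $\rho=0$ and $L\to\infty$ in \eqref{energy}. For this first stage, the chi-square information between $T$ and $V$, and hence their mutual information, is bounded uniformly over all fair instruments. Hiding one binary variable thus limits the whole instrument to a bounded number of bits.
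\end{remark}

\section{An illustration}

The first stage above was built for the lower bound. We now show that the same exponent appears in the additive model $Z=W+\xi_S$ of Section~\ref{ex2}. Let $a>d/2$ and let $\xi_s$ have the density
\[
v_s=1+\kappa\sum_{k\ne0}\epsilon_{s,k}|k|^{-a}e_k .
\]
The $\epsilon_{s,k}$ are uniform signs, independent apart from the relation $\epsilon_{s,-k}=\epsilon_{s,k}$. They are drawn once and are known. By Hoeffding's inequality, \eqref{grid} and the Borel--Cantelli lemma, the $j$th dyadic block of the series is almost surely $O(\sqrt{j+1}\,2^{j(d/2-a)})$ in the uniform norm. We may therefore choose $\kappa>0$, depending on the signs, so that $1/2\le v_s\le3/2$. Then [A1] and [A2] hold. The two noises are symmetric, and their characteristic functions have the same modulus.

\begin{theorem}\label{thm3}
For almost every choice of the signs, and all $n\ge2$,
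\[
(n\log^4n)^{-\frac{2\beta}{2\beta+2a+2d}}\lesssim\mathsf R_2(n,0)\lesssim n^{-\frac{2\beta}{2\beta+2a+2d}}.
\]
The lower bound remains true if the analyst also observes $S$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm2}(i). For the lower bound, let $T$ be fair and define $\mu^0,\mu^1$ as in Section~\ref{sec:low2}. Applying $K_T$ to $(2s-1)e_{-k}(z)$ gives $\epsilon_{0,k}\mu^0[k]=\epsilon_{1,k}\mu^1[k]$ almost surely, for all $k\ne0$. Put $\epsilon_k=\epsilon_{0,k}\epsilon_{1,k}$. The signed measures $\nu^\pm=\mu^0\pm\mu^1$ have total variation at most one, and $\nu^\pm[k]=0$ unless $\epsilon_k=\pm1$.

We bound such measures by the method of \cite{rudelson}. Let $J\ge2$ be a power of two, and let $\mathcal A$ contain one frequency from each pair $\pm k$ with $0<|k|\le2J$. Let $\mathcal B\subset\mathbb C^{\mathcal A}$ be the set of vectors $(\nu[k])_{k\in\mathcal A}$, where $\nu$ ranges over signed measures of total variation at most one. Define
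\[
\Xi(R)=\sup\Big\{\Big|\sum_{k\in\mathcal A}\epsilon_k|x_k|^2\Big|:\ x\in\mathcal B,\ |x|_2\le R\Big\}.
\]
If $\Xi(R)<R^2$, then $\sum_{k\in\mathcal A}|\nu^\pm[k]|^2<R^2$. Otherwise we could shrink $\nu^\pm$ to a vector of norm $R$, for which the sum in the definition of $\Xi$ equals $\pm R^2$.

The process defining $\Xi(R)$ has sub-Gaussian increments for the metric $2R|x-y|_\infty$. Let $\mathcal N(u)$ be the covering number of $\mathcal B$ for $|\cdot|_\infty$, where $0<u\le1$. Discretizing each coordinate gives $\log\mathcal N(u)\lesssim J^d\log(2/u)$. For a second bound, write $\nu$ as the expectation of $\varsigma\delta_w$, with $\varsigma\in\{-1,0,1\}$ and $w$ random. By Hoeffding's inequality, some average of $O(u^{-2}\log J)$ such atoms is within $u/2$ of $\nu$ at every frequency of $\mathcal A$. Moving the atoms to a grid with $O((J/u)^d)$ points costs another $u/2$. Hence
\[
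\log\mathcal N(u)\lesssim u^{-2}\log J\,\log(J/u).
\]
Using the first bound for $u<J^{-d}$ and the second otherwise, we get $\int_0^1\sqrt{\log\mathcal N(u)}\,du\lesssim\log^2J$. The tail form of Dudley's inequality \cite[Theorem~8.1.6]{vershynin} then gives $\Xi(R)\le CR\log^2J$ with probability at least $1-2/J$, where $C$ depends only on $d$. Take $R=2C\log^2J$ and apply the Borel--Cantelli lemma along the powers of two.

The resulting event depends only on the signs. On it, since $\mu^0=(\nu^++\nu^-)/2$, we have $\mathcal E_{2J}(\mu^0)\lesssim\log^4J$ for all such $J$ and all fair $T$. The functions $h_i$ of Section~\ref{sec:low2} again satisfy the conditions of Lemma~\ref{assouad}, and \eqref{info} holds with $\rho=0$. Therefore
\[
\mathsf R_2(n,0)\gtrsim\min\Big\{J^{-2\beta},\frac{J^{2a+2d}}{n\log^4J}\Big\},
\]
also when $S$ is observed. Choose $J\asymp(n\log^4n)^{1/(2\beta+2a+2d)}$.
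\end{proof}

Adding the noise of the other group gives the degree of ill-posedness $2a$. For these first stages the best fair instrument achieves the rate of degree $a+d/2$, and no fair instrument achieves the rate of a smaller degree.

\section{Conclusions}

Under [A1] and [A2], fairness can be imposed through the instrument alone while the fair projection of the structural function remains estimable at a polynomial rate. Statistical parity leaves the rate unchanged for a finite attribute, and counts the dimension of a continuous attribute twice. Irrelevance in prediction, for a finite attribute, counts the dimension of the regressors twice in the worst case. The rates \eqref{rate1} and \eqref{rate2} show how these losses recede as a tolerance is allowed, and any fixed $\rho>0$ restores the usual exponent. An institution that can rely on the analyst to project the estimate does not incur them.

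We have assumed an exogenous attribute and a known, mildly ill-posed first stage. The lower bounds remain valid for any class of unknown first stages containing ours, but the fair selection of Section~\ref{sec:full2} uses the operators $K_s$. Estimated first stages, endogenous attributes, severe ill-posedness, and irrelevance for a continuous attribute are left open.

\end{document}
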